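\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newcommand{\cip}{\perp\!\!\!\perp}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\head}[1]{\bigskip\noindent{\bf #1}\par\medskip\noindent}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}
{\Large\bf Instrumental variables estimation with competing risk data
and many weak instruments}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Instrumental variables allow the effect of an exposure on cause-specific hazards to be estimated despite unmeasured confounding. The existing theory for time-varying effects needs a strong instrument, whereas genetic and provider-based studies often supply a great many weak ones. We give a closed-form recursive estimator of the cumulative hazard differences that allows any number of instruments, even more than there are subjects. With $n$ subjects and $p$ standardised uncorrelated instruments of joint strength $\rho$, it converges uniformly at the rate $\{1/(n\rho^2)+p/(n\rho^2)^2\}^{1/2}$. Under moment conditions, we obtain a Gaussian process limit, a uniformly consistent variance estimator and simultaneous confidence bands whenever this rate tends to zero. A matching lower bound shows that neither the rate nor the condition for consistency can be improved. Correlated instruments, covariate adjustment and unbounded exposures are covered.

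\medskip\noindent
{\it Keywords:} Competing risk; Jackknife; Many weak instruments; Minimax rate; Time-to-event.
\end{abstract}

\section{Introduction}

When an exposure and an event time have unmeasured common causes, the exposure effect may still be recovered with the help of an instrumental variable (IV). In many studies, however, no single instrument predicts the exposure well. A Mendelian randomisation study may have thousands of variants, each with a minute effect. A study based on prescribing preferences may have thousands of physicians, each with a handful of patients. The relevant combination of instruments must then be learned from the data, and it may change as the risk set changes.

Martinussen et al.\ (2017) introduced a recursive IV estimator of a time-varying effect in a structural cumulative survival model. Martinussen and Vansteelandt (2018), henceforth MV, extended it to cause-specific hazards. Their Proposition~2 gives uniform consistency, a root-$n$ Gaussian limit and a uniformly consistent variance estimator. It assumes a bounded exposure and one bounded instrument whose association with the exposure among survivors is bounded away from zero. Later work has dealt with treatment switching (Ying and Tchetgen Tchetgen, 2023) and with time-varying treatments under competing risks (Li et al., 2026), again with one instrument of fixed strength.

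Many weak instruments are well understood in linear models. The jackknife estimator of Angrist et al.\ (1999) is consistent and asymptotically normal when the concentration parameter grows faster than the square root of the number of instruments (Chao et al., 2012). Mikusheva and Sun (2022) showed that this growth is necessary, and Hansen and Kozbur (2014) allowed more instruments than observations. Newey and Windmeijer (2009) treated nonlinear moment conditions for a finite-dimensional parameter, and van der Laan et al.\ (2025) treated nonparametric IV regression. For censored outcomes, Bu et al.\ (2025, 2026) allow many weak and possibly invalid instruments. Their target is a scalar coefficient in an accelerated failure time model.

Here we obtain all three conclusions of MV's proposition with an arbitrary number of weak instruments, down to the strength at which consistent estimation becomes impossible. We also show that our rate is minimax optimal. To our knowledge, no such result exists for structural cumulative models, even with a single cause of failure. The jackknife principle and the form of the threshold come from the linear theory. What has to be added is control of a nonlinear recursion in which the combination of instruments is re-estimated at every event time. The total variation of the resulting estimator typically diverges, so arguments based on bounded variation are not available.

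Section 2 describes the model and the estimator, and Section 3 states the large sample results. Section 4 works through examples, and Section 5 discusses limitations. Technical conditions and the main proofs are in the Appendix.

\section{Model specification and estimation}

Let $\tilde T$ be the event time and $\delta\in\{1,2\}$ its cause. Let $X$ be a real exposure, $G\in\mathbb R^p$ the instruments and $L$ measured covariates. Write $\lambda^j(t)=\lambda^j(t|X,G,L)$ for the cause-specific hazards, and $(\tilde T^0,\delta^0)$ for the outcome under zero exposure. We work under the assumptions of MV, namely the IV assumption $(\tilde T^0,\delta^0)\cip G\,|\,L$ and the structural model
\begin{equation}\label{model}
\lambda^j(t|X,G,L)-\lambda^j_{T^0}(t|X,G,L)=\beta_j(t)X,\qquad j=1,2.
\end{equation}
The target is $B=(B_1,B_2)^T$ on a finite interval $[0,\tau]$, where $B_j(t)=\int_0^t\beta_j(s)ds$. An index $+$ denotes summation over causes, so that $B_+=B_1+B_2$. The censoring time $C$ satisfies
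\begin{equation}\tag{C}
(\tilde T,\delta)\cip C\,|\,X,G,L,\qquad P(C\ge t|X,G,L)=P(C\ge t|L).
\end{equation}
For $n$ independent and identically distributed subjects we observe $X$, $G$, $L$, $T=\min(\tilde T,C)$ and $N^j(t)=I\{\tilde T\le\min(t,C),\delta=j\}$. Put $R(t)=I(T\ge t)$, $Z=G-E(G|L)$ and
$$
a(t)=E\{ZXe^{B_+(t)X}R(t)\}\in\mathbb R^p .
$$
The next result is Proposition 1 of MV, applied to each instrument.

\begin{prop}\label{p1}
Under the above assumptions, and provided the expectation exists, for almost every $t$,
$$
E\left[Ze^{B_+(t)X}R(t)\{\lambda^j(t)-\beta_j(t)X\}\right]=0,\qquad j=1,2.
$$
\end{prop}

\noindent{\it Proof.} By \eqref{model}, $P(\tilde T^0\ge t|X,G,L)=e^{B_+(t)X}P(\tilde T\ge t|X,G,L)$. Given $(X,G,L)$, the factor multiplying $Z$ therefore has mean $P(C\ge t|L)$ times the conditional sub-density of $(\tilde T^0,\delta^0)$ at $(t,j)$. By the IV assumption, its mean given $(G,L)$ depends on $L$ only. Since $E(Z|L)=0$, the result follows. $\Box$
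\medskip

Multiplying by $a(t)^T$ gives
$$
|a(t)|^2dB_j(t)=a(t)^TE\{Ze^{B_+(t)X}dN^j(t)\},
$$
where $|\cdot|$ is the Euclidean norm, or the Frobenius norm for a matrix. Each side is an inner product of two means. Substituting sample means would pair every subject with itself, and these terms cause a bias that grows with $p$. They have to be removed in a way that is compatible with covariate adjustment. For this we use a device of Chao et al.\ (2023).

Let $\hat\mu(L)$ be a preliminary estimator of $E(G|L)$ based on the pairs $(G_i,L_i)$; it may be zero. Let $\mathbb G$ be the $n\times p$ matrix with rows $G_i-\hat\mu(L_i)$. Choose a vector of regressors $\phi(L)$, with design matrix $\Phi$ and hat matrix $H$, and put $\Pi=I-H$. Without covariates, take $\hat\mu=0$ and $\phi=1$. For a symmetric $n\times n$ matrix $F$ define
$$
\cA(F)=\Pi\{F-\diag(u)\}\Pi,\qquad\mbox{where}\quad(\Pi\circ\Pi)u=\diag(\Pi F\Pi)
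$$
and $\circ$ is the entrywise product. The matrix $A=\cA(\mathbb G\mathbb G^T)/\{n(n-1)\}$ has zero diagonal and satisfies $A\Pi=A$. Our estimator is
\begin{equation}\label{est}
\hat B_j(t)=\int_0^t\frac{\sum_{i}\{A\hat x(s)\}_i\,e^{\hat B_+(s-)X_i}dN_i^j(s)}{\hat Q(s)},
\end{equation}
where
$$
\hat x_i(s)=X_ie^{\hat B_+(s-)X_i}R_i(s),\qquad \hat Q(s)=\hat x(s)^TA\hat x(s).
$$
It is computed one event at a time from $\hat B(0)=0$, and any increment that is undefined is set to zero. No $p\times p$ matrix is inverted. If $p=1$ and $A$ is replaced by $\mathbb G\mathbb G^T$, then \eqref{est} is the estimator of MV.

\section{Large sample properties}

The distribution of the data, including $p$ and $B$, may depend on $n$. Let $\Sigma=E(ZZ^T)$, with largest eigenvalue $\|\Sigma\|$. The joint strength of the instruments is a number $\rho=\rho_n>0$ such that $|a(t)|\ge\rho$ on $[0,\tau]$. We assume that the covariances of $Z$ with a few related functions of the data are at most of order $\rho$; see condition (ii) in the Appendix. Nothing is assumed about the strength of any one instrument, and the direction of $a(t)$ may vary with $t$. Define
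\begin{equation}\label{rate}
r_n^2=\frac{\|\Sigma\|}{n\rho^2}+\frac{\tr(\Sigma^2)}{n^2\rho^4}.
\end{equation}
The estimator $\hat V$ and the critical value $\hat q_\alpha$ below are defined after the proposition.

\begin{prop}\label{p2}
Assume \eqref{model}, the IV assumption, (C) and conditions (i)--(iii) of the Appendix. Suppose that $r_n\to0$.
\begin{itemize}
\item[(a)] We have $\sup_{t\le\tau}|\hat B(t)-B(t)|=O_p(r_n)$.
\end{itemize}
Assume also the fourth moment condition (iv), and let $V_n$ be the covariance function in \eqref{expansion}.
\begin{itemize}
\item[(b)] Every subsequence has a further subsequence along which $V_n/r_n^2$ converges. Along any such sequence, $(\hat B-B)/r_n$ converges in distribution, in the supremum norm, to a continuous zero-mean Gaussian process with the limiting covariance.
\item[(c)] We have $\sup_{s,t\le\tau}|\hat V(s,t)-V_n(s,t)|=o_p(r_n^2)$.
\item[(d)] If $\liminf V_{n,jj}(t,t)/r_n^2>0$ for some $j$ and $t$, then $\{\hat B_j(t)-B_j(t)\}/\hat V_{jj}(t,t)^{1/2}$ is asymptotically standard normal. Moreover, $\hat q_\alpha=O_p(r_n)$, and the bands $\hat B_1\pm\hat q_\alpha$ and $\hat B_2\pm\hat q_\alpha$ have joint asymptotic coverage at least $1-\alpha$ on $[0,\tau]$.
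\end{itemize}
\end{prop}

The estimation error is asymptotically a sum over pairs of subjects. We estimate the pair contributions by the following recursions, all started at zero:
\begin{align}
d\hat e_i^j(t)&=e^{\hat B_+(t-)X_i}R_i(t)\{dN_i^j(t)-X_id\hat B_j(t)\},\nonumber\\
d\hat\Gamma_j&=\hat Q^{-1}\textstyle\sum_i(A\hat x)_iX_i\,d\hat e_i^j,\nonumber\\
d\hat\xi_{ik}^j&=\hat Q^{-1}A_{ik}\{(\Pi\hat x)_k(\Pi d\hat e^j)_i+(\Pi\hat x)_i(\Pi d\hat e^j)_k\},\label{xihat}\\
d\hat\epsilon_{ik}^j(t)&=d\hat\xi_{ik}^j(t)+\hat\epsilon_{ik}^+(t-)d\hat\Gamma_j(t).\label{epshat}
\end{align}
With $\hat\epsilon_{ik}=(\hat\epsilon_{ik}^1,\hat\epsilon_{ik}^2)^T$ and $\hat\epsilon_i=\sum_{k\ne i}\hat\epsilon_{ik}$, put
\begin{equation}\label{var}
\hat V(s,t)=\sum_i\hat\epsilon_i(s)\hat\epsilon_i(t)^T-\sum_{i<k}\hat\epsilon_{ik}(s)\hat\epsilon_{ik}(t)^T .
\end{equation}
The second sum corrects the familiar double counting of pairs by the jackknife (Efron and Stein, 1981). For the bands we use multipliers, as in Lin et al.\ (1993). With independent standard normal $g_i$, let $\hat q_\alpha$ be the $1-\alpha$ quantile, given the data, of $\max_j\sup_t|\sum_ig_i\hat\epsilon_i^j(t)|$. None of these calculations requires knowledge of $\rho$ or $\Sigma$.

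We now show that the rate \eqref{rate} cannot be improved. Let $\mathcal P(\Sigma,\rho)$ consist of the distributions with binary exposure, no covariates and $\mbox{var}(G)=\Sigma$ that satisfy \eqref{model}, the IV assumption, (C) and conditions (i)--(iii). The constants in these conditions are fixed at sufficiently large values depending only on $\tau$.

\begin{prop}\label{p3}
There is a $c>0$, depending only on $\tau$, with the following property. For all $n\ge2$, $p\ge1$, covariance matrices $\Sigma\ne0$, $0<\rho^2\le c\tr(\Sigma^2)/\tr(\Sigma)$ and $0<t\le\tau$,
$$
\inf_{\tilde B}\ \sup_{P\in\mathcal P(\Sigma,\rho)}P\left\{|\tilde B-B_1(t)|\ge c\,t\min(1,r_n)\right\}\ge\frac14 ,
$$
where the infimum is over all estimators based on $n$ subjects.
\end{prop}

Proposition \ref{p2}(a) holds along every sequence of distributions, and hence uniformly over $\mathcal P(\Sigma,\rho)$. In the range of Proposition \ref{p3}, consistent estimation over this class is thus possible if and only if $r_n\to0$, and \eqref{est} then has the minimax rate. For $\Sigma=I$ that range is $\rho^2\le c$, and the condition is $n\rho^2/\sqrt p\to\infty$.

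\section{Worked examples}

\subsection{An instrument of fixed strength}

Let the distribution be fixed, with $\inf_t|a(t)|>0$ and bounded $\beta_j$. Then $r_n$ is of order $n^{-1/2}$. Suppose that $E|G|^5<\infty$, and that $e^{|X|}$ and $\sup_t\lambda^j(t)$ have moments of all orders. This permits Gaussian exposures and instruments, which the conditions of MV exclude.

As in MV, let $\hat\mu=\mu(\cdot\,;\hat\theta)$ be a root-$n$ consistent fit of a correct parametric model. Assume that $\mu$ has a square integrable derivative $\dot\mu$ in $\theta$, with Taylor remainder at most $|\hat\theta-\theta|^2$ times a square integrable function. Take $\phi$ to be the normalised cell indicators of nested finite partitions that generate $\sigma(L)$. Refine them slowly enough for all cells to have probability at least $n^{-1/3}$.

Projections on $\phi$ are then conditional expectations, so (i), (ii) and (iv) follow from the inequalities of Jensen and H\"older. The cell means of $\dot\mu$ converge to $\dot\mu$ in $L^2$, so the approximation error in (iii) is $o_p(n^{-1/2})$, as required. Proposition \ref{p2} therefore gives root-$n$ inference in this setting.

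\subsection{Many variants or many providers}

Suppose there are no covariates, and let $U$ be a bounded confounder independent of $G$. Let $X$ be binary with
$$
P(X=1|G,U)=\mbox{expit}(\pi^TZ+U),
$$
where $|\pi|$ is bounded. Let the hazards given $(X,G,U)$ be $\beta_j(t)X+\psi_j(t,U)$, with both terms bounded. Let censoring be independent of everything else, with $P(C\ge\tau)$ bounded away from zero.

First let $G$ consist of independent standardised variants with bounded fourth moments. Then $\Sigma=I$ and $E(v^TZ)^4=O(|v|^4)$. Condition (i) holds with a constant envelope, (iii) is trivial, and (iv) holds for every $p$. Bessel's inequality gives $|E\{Z\,\mbox{expit}(\pi^TZ+u)\}|\le|\pi|/4$ for all $u$. Conditioning on $U$ then gives the upper bounds in (ii) with $\rho$ of order $|\pi|$. For the lower bound, $\pi^Ta(t)$ is the covariance of $\pi^TZ$ with an increasing function of $\pi^TZ$ whose slope is bounded below on bounded sets. By the fourth moment bound it is at least a constant times $|\pi|^2$.

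For instance, take $p=n$ and $\pi_l=\pm n^{-2/3}$, with unknown signs. Every variant has $n\pi_l^2\to0$. Any prespecified score $v^TG$ with $|v|=1$ also has $n(v^T\pi)^2\to0$ on average over the signs. Yet $\hat B$ converges uniformly at the rate $n^{-1/6}$, and parts (b) and (c) apply.

Next let $G$ be $\sqrt p$ times the indicator vector of one of $p$ equally likely providers. Let the provider effects $\pi^TZ$ be bounded, with variance bounded away from zero. Now $\Sigma$ is a projection of rank $p-1$, and the same argument gives (ii) with $\rho$ of order one. Further, $a(t)^TZ$ is bounded, $Z^T\Sigma Z=p-1$ and $E(Z_1^TZ_2)^4=O(p^3)$. Hence $r_n^2$ is of order $1/n+p/n^2$, and (iv) holds when $p=o(n^2)$. The root-$n$ rate is retained even with a bounded expected number of patients per provider.

\section{Concluding remarks}

Time-varying effects on cause-specific hazards can be estimated, with valid inference, under the same requirement on instrument strength as a single coefficient in a linear model. The proof of Proposition \ref{p2} applies to any fixed number of causes. With one cause it extends the results of Martinussen et al.\ (2017).

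Some limitations remain. We assume bounded $\beta_j$ and a moment bound on the hazards, which are not among the conditions listed by MV. Given these, the upper bounds in (ii) are automatic for a fixed distribution. With weak instruments they are a real restriction: they exclude, for example, instruments that hardly affect the mean of the exposure but strongly affect its variance. All instruments must be valid. Our optimality result concerns the rate and not the asymptotic variance, and the simultaneous bands may be conservative. Finite sample performance has not been studied here.

\section*{Appendix: Large sample properties}

\head{Conditions}
Let $\mathcal F$ consist of the processes
$$
f_t=X^me^{bX}R(t)\qquad\mbox{and}\qquad f_t=X^me^{bX}R(t)\lambda^j(t),
$$
for $m=0,\ldots,3$, $j=1,2$ and $|b|\le\sup_t|B_+(t)|+1$. For a function of $t$ derived from a process of the first kind, its {\it size} is its supremum norm plus its total variation on $[0,\tau]$. For the second kind, size means the supremum norm only. The constants $K$, $K_m$ and $\nu$ below do not depend on $n$.
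\begin{itemize}
\item[(i)] We have $|\beta_j|\le K$. There is a function $W=W(X,G,L)$ that bounds $e^{|X|}$, both hazards on $[0,\tau]$, and the size of $t\mapsto\phi(L)^TE\{\phi(L)f_t\}$ for all $f\in\mathcal F$. For every $m\ge1$, $E(W^m)\le K_m$, and $E(W^mZZ^T)\le K_m\Sigma$ in the positive semidefinite order.
\item[(ii)] We have $|a(t)|\ge\rho$ on $[0,\tau]$. For all $f\in\mathcal F$, the size of $t\mapsto E(Zf_t)$ is at most $K\rho$.
\item[(iii)] We have $E(\phi\phi^T)=I$ and $|\phi(L)|\le\zeta\le Kn^\nu$, where $\nu<1/4$. The approximation error $d_n$, defined by
$$
d_n^2=\min_\Theta n^{-1}\sum_i|E(G_i|L_i)-\hat\mu(L_i)-\Theta\phi(L_i)|^2,
$$
satisfies $d_n\{d_n+(\tr\Sigma)^{1/2}\}=o_p(\rho^2r_n)$.
\item[(iv)] For every $m\ge1$, the following are $o(\rho^8r_n^4)$:
$$
\frac{\sup_tE[W^m\{a(t)^TZ\}^4]}{n^3},\quad
\frac{E\{W^m(Z^T\Sigma Z)^2\}}{n^5},\quad
\frac{E\{W_1^mW_2^m(Z_1^TZ_2)^4\}}{n^6}.
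$$
\end{itemize}
If $X$, the $\beta_j$, the hazards and $\zeta$ are bounded, then (i) holds with constant $W$. If $E(G|L)$ is linear in $\phi(L)$ and $\hat\mu=0$, then $d_n=0$ for every $p$. The normalisation of $\phi$ does not affect the estimator. By Minkowski's inequality, (iv) holds if, for each $m$, $E\{W^m(v^TZ)^4\}=o(n)(v^T\Sigma v)^2$ uniformly in $v$.

\head{Preliminary bounds}
Until the proof of Proposition \ref{p3} we rescale $G$ and $\hat\mu$ so that $\rho=1$. This changes neither the estimators nor $r=r_n$. The symbol $\lesssim$ hides constants free of $n$, and $W^c$ stands for a fixed power of $W$ that may change from line to line. Put $n_2=n(n-1)$. By (i),
\begin{equation}\label{mom}
E\{W^c(v^TZ)^2\}\lesssim v^T\Sigma v,\qquad E\{W_1^cW_2^c(Z_1^TZ_2)^2\}\lesssim\tr(\Sigma^2),
\end{equation}
and $\max_iW_i^c=O_p(n^\varepsilon)$ for every $\varepsilon>0$. The first lemma uses standard symmetrisation and decoupling arguments (de la Pe\~na and Gin\'e, 1999).

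\begin{lemma}\label{l1}
Let the vector $\Upsilon$ and the left-continuous real processes $f_t,g_t$ be functions of one subject's data. Let $\bar f,\bar g$ bound the supremum norm plus total variation of $f,g$. Then, with universal constants,
\begin{align*}
E\sup_t\Big|\sum_i(\Upsilon_if_{it}-E\Upsilon f_t)\Big|^2&\lesssim nE(|\Upsilon|^2\bar f^2),\\
E\sup_t\Big|\sum_{i\ne k}(Z_ig_{it}-EZg_t)^T(Z_kf_{kt}-EZf_t)\Big|^2&\lesssim n^2E\{(Z_1^TZ_2)^2\bar g_1^2\bar f_2^2\}.
\end{align*}
\end{lemma}

\noindent{\it Proof.} The value $f_t$ is the mass of $[t,\tau]$ under a signed measure of total variation at most $\bar f$. Draw $T^*$ from the normalised variation measure. Then $f_t$ is the conditional mean, given the data, of $f^*I(T^*\ge t)$ for some $f^*$ with $|f^*|\le\bar f$. By Jensen's inequality it suffices to treat $f$ and $g$ of this form.

For the first bound, symmetrise with independent random signs. Given everything but the signs, the sums over $\{i:T_i^*\ge t\}$ are partial sums in decreasing order of $T_i^*$. Doob's $L^2$ inequality gives the result.

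For the second, the sum over $i\ne k$ is four times the average, over all subsets $I$ of subjects, of the sum over $i\in I$, $k\notin I$. For fixed $I$ this is the inner product of two independent centred sums. Give them separate time arguments and symmetrise each. Doob's inequality, applied in each argument in turn, bounds the conditional mean of the squared supremum by $16\sum_{i\in I,k\notin I}(Z_i^TZ_k)^2\bar g_i^2\bar f_k^2$. $\Box$
\medskip

For $t\le\tau$ and $|h|\le1$ define
$$
w=e^{\{B_+(t)+h\}X}R(t),\qquad x=Xw,\qquad y^j=w\{\lambda^j(t)-\beta_j(t)X\}.
$$
Differentiation in $h$ multiplies these by $X$. A function $f$ of one subject's data is identified with the vector $(f_1,\ldots,f_n)^T$, and we put $\tilde f=f-\phi^TE(\phi f)$. Since $E(Z|L)=0$, we have $EZ\tilde f=EZf$. If $f$ is $x$, $y^j$ or one of their first two derivatives in $h$, then $|f|+|\tilde f|\lesssim W^c$ and $|EZf|\lesssim1$.

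Let $\Omega$ be the matrix with zero diagonal and other entries $Z_i^TZ_k/n_2$. For vectors and matrices put $|v|_W^2=\sum_iW_i^cv_i^2$ and $|F|_W^2=\sum_{i,k}W_i^cW_k^cF_{ik}^2$; statements about these norms hold for every fixed $c$. Stochastic orders of a function $F(t,h)$ refer to $\sup_{t,h}|F|$ if $F$ does not involve $y^j$, and to $\{\int_0^\tau\sup_h|F|^2dt\}^{1/2}$ if it does.

\begin{lemma}\label{l2}
Let $g\in\{x,Xx\}$ and $f\in\{x,Xx,y^j,Xy^j\}$. Under (i)--(iii):
\begin{itemize}
\item[(a)] $\tilde g^T\Omega\tilde f-(EZg)^TEZf$, $|\Omega\tilde f|_W$ and $|\Omega|_W$ are $O_p(r)$;
\item[(b)] $g^TAf-\tilde g^T\Omega\tilde f$, $|Af-\Omega\tilde f|_W$ and $|A-\Omega|_W$ are $o_p(r)$, and $\max_i|(\Pi f-\tilde f)_i|=o_p(1)$.
\end{itemize}
\end{lemma}

\noindent{\it Proof.} (a) We bound second moments. On an interval containing zero, $\sup_b|F(b)|\le|F(0)|+\int|F'(b)|db$. It is therefore enough to fix the exponent $b=B_+(t)+h$, provided we allow one more factor $X$. When $y^j$ occurs we also fix $t$, apply Lemma \ref{l1} to constant processes, and integrate over $t$ afterwards.

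With $P_n$ denoting the sample mean,
\begin{align*}
\tilde g^T\Omega\tilde f-(EZg)^TEZf={}&(EZg)^T(P_n-E)Z\tilde f+(EZf)^T(P_n-E)Z\tilde g\\
&+n_2^{-1}\sum_{i\ne k}(Z_i\tilde g_i-EZg)^T(Z_k\tilde f_k-EZf).
\end{align*}
By Lemma \ref{l1} and \eqref{mom}, the last term has mean squared supremum $\lesssim\tr(\Sigma^2)/n^2$. By (ii), $EZg_t=\int_{[t,\tau]}v(s)d\varrho(s)$ for unit vectors $v(s)$ and a measure $\varrho$ of bounded mass. The first term is thus at most
$$
\int\sup_t|(P_n-E)\{v(s)^TZ\tilde f_t\}|\,d\varrho(s),
$$
which has second moment $\lesssim\|\Sigma\|/n$ by Lemma \ref{l1}. The second term is treated in the same way. Next,
\begin{equation}\label{row}
(\Omega\tilde f)_i=n^{-1}Z_i^TEZf+n_2^{-1}\sum_{k\ne i}Z_i^T(Z_k\tilde f_k-EZf).
\end{equation}
Use the integral representation for the first part, and Lemma \ref{l1} conditionally on subject $i$ for the second. This gives
$$
E\{W_i^c\sup_t(\Omega\tilde f)_i^2\}\lesssim\|\Sigma\|/n^2+\tr(\Sigma^2)/n^3=r^2/n .
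$$
Finally, $E|\Omega|_W^2\lesssim r^2$ by \eqref{mom}.

(b) Repeat these bounds with the components of $\phi$ as constant processes, and sum over components. As $E(Z\phi^T)=0$, $E(\phi\tilde f)=0$ and $|\phi|\le\zeta$, we get
$$
|\Omega\Phi|+|\Phi^T\Omega\tilde f|=O_p(\zeta r),\quad|\Phi^T\Omega\Phi|=O_p(\zeta^2r),\quad|\Phi^T\tilde f|=O_p(\zeta\sqrt n).
$$
Put $\chi=\zeta^2/\sqrt n$. Then $\chi n^\varepsilon\to0$ for small $\varepsilon$, and $\zeta\ge1$. Since $E|\Phi^T\Phi/n-I|^2\le\chi^2$, we may assume that $\Phi^T\Phi\ge nI/2$ and $H_{ii}\le2\zeta^2/n\le1/4$. In row $i$ of $\Pi\circ\Pi$, the diagonal entry then exceeds the sum of the others by $\Pi_{ii}(2\Pi_{ii}-1)\ge3/8$. Hence $\|(\Pi\circ\Pi)^{-1}\|\le8/3$ and $|\cA(F)|\le4|F|$.

The map $\cA$ is linear, depends on $F$ only through $\Pi F\Pi$, and vanishes on diagonal matrices. If $\mathbb Z$ has rows $Z_i$, then $\Pi\mathbb G=\Pi(\mathbb Z+D)$ for a matrix $D$ with $|D|^2=nd_n^2$. By (iii),
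$$
|A-\cA(\Omega)|\lesssim n^{-2}(|\mathbb Z||D|+|D|^2)=o_p(r/n).
$$
As $|f|$ and $|g|$ are $O_p(\sqrt n)$, we may replace $A$ by $\cA(\Omega)=\Pi\{\Omega-\diag(u)\}\Pi$.

Now $|H\Omega|\le(2/n)^{1/2}|\Omega\Phi|=O_p(\zeta r/\sqrt n)$. Also $\diag(\Pi\Omega\Pi)=\diag(H\Omega H-2H\Omega)$, and $|\diag(HF)|\le\max_iH_{ii}^{1/2}|HF|$ for any $F$. It follows that $|u|=O_p(\chi r/\sqrt n)$ and $|\cA(\Omega)-\Omega|=O_p(\chi r)$.

Write $\Pi f=\tilde f-\Phi\vartheta_f$, where $\vartheta_f=(\Phi^T\Phi)^{-1}\Phi^T\tilde f=O_p(\zeta/\sqrt n)$. Then $\max_i|(\Pi f-\tilde f)_i|=O_p(\chi)$. Furthermore,
\begin{align*}
\cA(\Omega)f-\Omega\tilde f={}&-\Pi\Omega\Phi\vartheta_f-H\Omega\tilde f-\Pi\diag(u)\Pi f,\\
g^T\cA(\Omega)f-\tilde g^T\Omega\tilde f={}&-\vartheta_g^T\Phi^T\Omega\tilde f-\tilde g^T\Omega\Phi\vartheta_f+\vartheta_g^T\Phi^T\Omega\Phi\vartheta_f\\
&-(\Pi g)^T\diag(u)\Pi f.
\end{align*}
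The very last term is at most $\max_i|(\Pi g)_i|\,|u|\,|f|=O_p(n^\varepsilon\chi r)$. All the others are $O_p(\chi r)$. Passing to weighted norms costs a factor $O_p(n^\varepsilon)$, with $\varepsilon$ arbitrarily small. $\Box$

\head{Consistency}
Use the filtration generated by the counting processes and, at time zero, by all $(X_i,G_i,L_i,C_i)$. The matrix $A$ is known at time zero. By (C), $dM_i^j=dN_i^j-R_i\lambda_i^jdt$ defines orthogonal martingales. For a process
$$
Y(t)=\int_0^tv\,ds+\sum_{k,j}\int_0^t\eta_k^jdM_k^j
$$
in any Euclidean space, with predictable $\eta_k^j$, put
$$
\|Y\|_*^2=\int_0^\tau\Big(|v|^2+\sum_{k,j}|\eta_k^j|^2R_k\lambda_k^j\Big)ds .
$$
By Lenglart's inequality (Andersen et al., 1993, Section II.5), any $O_p$ or $o_p$ bound on $\|Y\|_*$ also holds for $\sup_t|Y(t)|$, whatever the dimension. Also, $\|\int Y'dY\|_*\le\sup_t|Y'|\,\|Y\|_*$ for predictable $Y'$ and scalar $Y$.

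Let $\Delta=\hat B-B$. A hat on $w$, $x$ or $y^j$ means evaluation at $h=\Delta_+(t-)$, in agreement with Section 2. Subtracting $dB_j$ from \eqref{est} gives the exact identity
\begin{equation}\label{sde}
\hat Q\,d\Delta_j=\sum_i(A\hat x)_i\hat w_i\,dM_i^j+\hat x^TA\hat y^j\,dt
\end{equation}
wherever $\hat Q\ne0$. Define $F_j(t,h)=(EZx)^TEZy^j$. Its first two derivatives in $h$ are bounded, and $F_j(t,0)=0$ for almost all $t$ by Proposition \ref{p1}.

By (ii) there is a fixed $h_0\in(0,1]$ such that $|EZx|^2\ge1/2$ for $|h|\le h_0$. Let $\sigma$ be the first time that $|\Delta_+|$ exceeds $h_0$, or $\tau$ if it never does. By Lemma \ref{l2}, $\hat Q\ge1/4$ on $[0,\sigma]$ with probability tending to one. From now on, integrands involving hats are multiplied by the predictable indicator $I(t\le\sigma,\hat Q\ge1/4)$. On the event just described, \eqref{sde} and Lemma \ref{l2} give, for $t\le\sigma$,
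$$
\Delta_j(t)=\int_0^t\hat Q^{-1}F_j\{s,\Delta_+(s-)\}ds+Y_j(t),\qquad\|Y_j\|_*=O_p(r).
$$
As $|F_j(s,h)|\lesssim|h|$, Gronwall's inequality yields $\sup_{t\le\sigma}|\Delta(t)|=O_p(r)$. If $\sigma<\tau$, then $|\Delta_+(\sigma)|\ge h_0$. Hence $P(\sigma=\tau)\to1$, which proves Proposition \ref{p2}(a). The display also shows that $\|\Delta\|_*=O_p(r)$.

\head{Asymptotic normality}
{\it Expansion.} Quantities without hats are now evaluated at $h=0$. Put $Q=|a|^2$ and $\gamma_j=a^TE(ZXy^j)/Q$. The function $\gamma_j$ is bounded, and $F_j(t,h)=Q\gamma_jh+O(h^2)$. Lemma \ref{l2}, part (a) of the proposition and the mean value theorem in $h$ give, for $f\in\{x,y^j\}$,
\begin{equation}\label{approx}
\begin{gathered}
\hat Q-Q=O_p(r),\qquad|A\hat f-\Omega\tilde f|_W=o_p(r),\\
\hat x^TA\hat y^j-\tilde x^T\Omega\tilde y^j-Q\gamma_j\Delta_+(t-)=o_p(r),\\
\max_iW_i^{-c}\{|\hat w_i-w_i|+|(\Pi\hat f-\tilde f)_i|\}=o_p(1)\quad\mbox{for some }c.
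\end{gathered}
\end{equation}
Let $d\tilde e_i^j=w_idM_i^j+\tilde y_i^jdt$, and define
\begin{equation}\label{xi}
\xi_{ik}^j(t)=\Omega_{ik}\int_0^tQ^{-1}(\tilde x_kd\tilde e_i^j+\tilde x_id\tilde e_k^j),\qquad
\xi_i=\sum_{k\ne i}\xi_{ik},\qquad S=\sum_{i<k}\xi_{ik}.
\end{equation}
Then $dS_j=Q^{-1}\tilde x^T\Omega\,d\tilde e^j$. By \eqref{sde} and \eqref{approx}, $\Delta_j=S_j+\int\gamma_j\Delta_+ds+o_p(r)$ uniformly. The solution of this linear equation without its remainder is $\cL S$, where
$$
(\cL S)_j(t)=S_j(t)+\int_0^t\left\{\int_s^t\gamma_j(v)\exp\Big(\int_s^v\gamma_+\Big)dv\right\}dS_+(s).
$$
By Gronwall's inequality $\cL$ is bounded in the supremum norm, and $\cL S-S$ is Lipschitz with constant $\lesssim\sup_t|S|$. Thus
\begin{equation}\label{expansion}
\sup_t|\Delta-\cL S|=o_p(r),\qquad\mbox{and we put}\quad V_n(s,t)=E\{\cL S(s)\cL S(t)^T\}.
\end{equation}

\medskip\noindent
{\it Finite-dimensional distributions.} Let $O_i$ denote the data of subject $i$. A fixed linear combination of values of $\cL S$ equals $n_2^{-1}\sum_{i<k}\psi(O_i,O_k)$, where
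$$
\psi(O_1,O_2)=Z_1^TZ_2\sum_j\int_0^\tau k_j(s)(\tilde x_2d\tilde e_1^j+\tilde x_1d\tilde e_2^j)
$$
for bounded deterministic $k_j$. By Proposition \ref{p1}, $E\psi=0$ and
$$
\ell(O_1):=E(\psi|O_1)=\sum_j\int_0^\tau k_j\,a^TZ_1\,d\tilde e_1^j .
$$
Let $\Psi(O_1)=E(\psi^2|O_1)$, and let $\cT$ be the integral operator on $L^2(P)$ with kernel $\psi$.

The increment $d\tilde e^j$ is $w\,dN^j$ plus a term with density $\lesssim W^c$. The process $N^j$ has at most one jump and intensity at most $W$. Hence $|\psi|\lesssim W_1^cW_2^c|Z_1^TZ_2|$, and for deterministic $v(s)$ and $m=2,4$,
\begin{equation}\label{ebound}
E\Big|\int_0^\tau v^TZ\,d\tilde e^j\Big|^m\lesssim\int_0^\tau E(W^c|v^TZ|^m)ds .
\end{equation}
In particular $E\ell^2\lesssim\|\Sigma\|$, $E\psi^2\lesssim\tr(\Sigma^2)$ and $\Psi\lesssim W^cZ^T\Sigma Z$.

For $f,g$ of unit norm in $L^2(P)$, the quantity $E\{f(O_1)g(O_2)\psi\}$ is a sum of terms $E(f\int v^TZd\tilde e^j)$ with $v=k_jE(Z\tilde xg)$, and of the same terms with $f$ and $g$ interchanged. By \eqref{mom}, $|v|^2\lesssim\|\Sigma\|$. So \eqref{ebound} gives
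$$
\|\cT\|\lesssim\|\Sigma\|\le nr^2 .
$$
This bound is the reason why no condition on the spectrum of $\Sigma$ is needed. The Hilbert--Schmidt norm satisfies $\|\cT^2\|_{HS}^2\le\|\cT\|^2E\psi^2$. We conclude that
\begin{equation}\label{small}
\frac{E\ell^4}{n^3}+\frac{E\Psi^2}{n^5}+\frac{E\psi^4}{n^6}+\frac{E(\cT\ell)^2}{n^3}+\frac{\|\cT^2\|_{HS}^2}{n^4}=o(r^4),
\end{equation}
since the first three terms are covered by (iv) and the last two are $O(r^6)$.

We now use the martingale method of Hall (1984). Let $\psi^\circ=\psi-\ell(O_1)-\ell(O_2)$. Its operator $\cT^\circ$ is the compression of $\cT$ to mean-zero functions, and $\ell^2\le\Psi$. So \eqref{small} also holds for $\psi^\circ$, with the same $\ell$. Our linear combination is the sum of the martingale differences
$$
D_k=n^{-1}\ell(O_k)+n_2^{-1}\sum_{i<k}\psi^\circ(O_i,O_k).
$$
By Rosenthal's inequality conditionally on $O_k$, $\sum_kED_k^4$ is at most a constant times the first three terms of \eqref{small}. With $\Lambda$ the kernel of $(\cT^\circ)^2$, the sum of conditional variances is
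$$
\frac{E\ell^2}{n}+\frac{2}{nn_2}\sum_i(n-i)(\cT^\circ\ell)(O_i)+\frac1{n_2^2}\sum_{i,l}\{n-\max(i,l)\}\Lambda(O_i,O_l).
$$
The single sum, the terms with $i=l$ and the terms with $i\ne l$ have variances bounded by multiples of the fourth, second and fifth terms of \eqref{small}, respectively. Thus $D_k/r$ satisfies Lyapunov's condition, and its sum of conditional variances differs from its mean by $o_p(1)$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives the required normal limit whenever $V_n/r^2$ converges.

\medskip\noindent
{\it Tightness.} Stack $S$, all $\xi_i$ and all $\xi_{ik}$, $i<k$, into one vector $\Xi$. Note that
\begin{equation}\label{xirow}
d\xi_i^j=Q^{-1}\{(\Omega\tilde x)_id\tilde e_i^j+\tilde x_i(\Omega\,d\tilde e^j)_i\}.
\end{equation}
By Lemma \ref{l2}(a), the drift density of $\Xi$ has $L^2[0,\tau]$ norm $O_p(r)$. Its integral is therefore H\"older continuous of order $1/2$ with constant $O_p(r)$. The martingale integrands of $\Xi$ satisfy $|\eta_k^j|^2\lambda_k^j\lesssim z_k$ and $|\eta_k^j|^4\lambda_k^j\lesssim z_k^2$, where
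$$
z_k=W_k^c\Big\{(\Omega\tilde x)_k^2+\sum_i\Omega_{ik}^2W_i^c\Big\}.
$$
Lemma \ref{l2}(a) gives $\sup_t\sum_kz_k=O_p(r^2)$. Use \eqref{row} and Rosenthal's inequality conditionally on subject $k$. This bounds $\sum_kEz_k^2$ by a multiple of the sum of the three quantities in (iv), so it is $o(r^4)$ uniformly in $t$.

Multiply the martingale integrands by the predictable indicator $I(\sum_kz_k\le\kappa r^2)$. For large $\kappa$ this changes the process only with small probability. Divide $[0,\tau]$ into $m$ equal intervals. On each, the Burkholder--Davis--Gundy inequality bounds the fourth moment of the oscillation by a constant times the second moment of the quadratic variation. The constant is free of the dimension (Marinelli and R\"ockner, 2016). The quadratic variation is its compensator, which is $\lesssim\kappa r^2/m$, plus a martingale with variance $\lesssim\int\sum_kEz_k^2ds$. The sum of these fourth moments over the intervals is therefore $\lesssim\kappa^2r^4/m+o(r^4)$.

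Hence $\Xi/r$, and with it $\cL\Xi/r$, is asymptotically equicontinuous in probability and uniformly $O_p(1)$. The second moment bounds in the proof of Lemma \ref{l2}(a) also give $E|\cL S(t)-\cL S(s)|^2\lesssim r^2|t-s|$. So $V_n/r^2$ is bounded and equicontinuous, and the Arzel\`a--Ascoli theorem supplies convergent subsequences. This proves Proposition \ref{p2}(b).

\head{Variance estimation and confidence bands}
{\it Known pair contributions.} Let $V^\circ$ be \eqref{var} computed from $\epsilon_{ik}=\cL\xi_{ik}$. These have mean zero and are independent for disjoint pairs, so $EV^\circ=V_n$. For a linear combination with kernel $\psi$, $V^\circ$ becomes
$$
n_2^{-2}\sum_{i<k}\psi(O_i,O_k)^2+n_2^{-2}\sum_{i,k,l\ {\rm distinct}}\psi(O_i,O_k)\psi(O_i,O_l).
$$
By Hoeffding's variance formula for U-statistics, the first term has variance $\lesssim n^{-5}E\Psi^2+n^{-6}E\psi^4$. The second has variance
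$$
\lesssim n^{-3}\{E\ell^4+E(\cT\ell)^2\}+n^{-4}\{E(\Psi\ell^2)+\|\cT^2\|_{HS}^2\}+n^{-5}E\Psi^2 .
$$
Both are $o(r^4)$ by \eqref{small} and the Cauchy--Schwarz inequality. Polarisation gives $V^\circ-V_n=o_p(r^2)$ at each $(s,t)$. The equicontinuity of $\cL\Xi/r$ and $V_n/r^2$ makes this uniform.

\medskip\noindent
{\it Estimated pair contributions.} Let $\xi$ stack all $\xi_i$ and $\xi_{ik}$, and define $\hat\xi$, $\epsilon$ and $\hat\epsilon$ likewise. Since $A\Pi=A$ and $A$ has zero diagonal, summing \eqref{xihat} over $k$ gives
$$
d\hat\xi_i^j=\hat Q^{-1}\{(A\hat x)_i(\Pi d\hat e^j)_i+(\Pi\hat x)_i(A\,d\hat e^j)_i\}.
$$
Here and in \eqref{xihat}, substitute
\begin{align*}
\Pi d\hat e^j&=\hat w\circ dM^j+\Pi\hat y^jdt-\Pi\hat x\,d\Delta_j-H(\hat w\circ dM^j),\\
A\,d\hat e^j&=A(\hat w\circ dM^j)+A\hat y^jdt-A\hat x\,d\Delta_j .
\end{align*}
There are three kinds of term.
\begin{itemize}
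\item The terms in $d\Delta_j$ have stacked integrands that are uniformly $O_p(r)$. They contribute $O_p(r^2)$ to $\|\hat\xi\|_*$.
\item Because $\sum_kH_{ik}^2=H_{ii}\le2\zeta^2/n$, the terms containing $H$ contribute $O_p(n^\varepsilon\zeta r/\sqrt n)=o_p(r)$.
\item Each remaining integrand is an entrywise product with one factor among $A$, $A\hat x$ and $A\hat y^j$. That factor has weighted norm $O_p(r)$, and is within $o_p(r)$ of $\Omega$, $\Omega\tilde x$ or $\Omega\tilde y^j$, respectively. By \eqref{approx}, the other factors are within $o_p(1)W^c$ of their counterparts in \eqref{xi} and \eqref{xirow}, which are $\lesssim W^c$. At most one factor involves $y^j$.
\end{itemize}
Replacing one factor at a time therefore gives $\|\hat\xi-\xi\|_*=o_p(r)$. Next,
$$
\hat Q\,d\hat\Gamma_j=\sum_i(A\hat x)_i\hat x_idM_i^j+\hat x^TA(X\hat y^j)dt-\hat x^TA(X\hat x)d\Delta_j .
$$
By Lemma \ref{l2} and part (a) of the proposition, $\hat x^TA(X\hat y^j)=Q\gamma_j+O_p(r)$ and $\hat x^TA(X\hat x)=O_p(1)$. So $E_j=\hat\Gamma_j-\int\gamma_jds$ has $\|E_j\|_*=O_p(r)$. By \eqref{epshat},
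$$
\hat\epsilon^j-\epsilon^j=\hat\xi^j-\xi^j+\int\gamma_j(\hat\epsilon^+-\epsilon^+)ds+\int\hat\epsilon^+(s-)dE_j(s).
$$
Stop when $|\hat\epsilon|$ first exceeds $r^{1/2}$. The stopped last term has $\|\cdot\|_*$ norm $O_p(r^{3/2})$. By Gronwall's inequality, $\hat\epsilon-\epsilon=o_p(r)$ uniformly up to and including the stopping time. Since $\sup_t|\epsilon|=O_p(r)$, the probability of stopping tends to zero. Hence $\|\hat\epsilon-\epsilon\|_*=o_p(r)$, and the Cauchy--Schwarz inequality gives $\hat V-V^\circ=o_p(r^2)$ uniformly. This proves (c). The first claim of (d) follows from (b) and (c) by passing to subsequences.

\medskip\noindent
{\it Bands.} Add the multipliers to the filtration at time zero. Averaging $\|\sum_ig_iY_i\|_*^2$ over them gives $\|(Y_i)_i\|_*^2$, so $\sum_ig_i(\hat\epsilon_i-\epsilon_i)=o_p(r)$ uniformly. The tightness argument applies to $\sum_ig_i\xi_i$, because a nonnegative Gaussian quadratic form has second moment at most three times its squared mean. Thus $\sum_ig_i\hat\epsilon_i/r$ is asymptotically equicontinuous.

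Given the data, $\sum_ig_i\hat\epsilon_i$ is Gaussian. By the two variance bounds above, its covariance is $V_n+V_n'+o_p(r^2)$, where $V_n'(s,t)=\sum_{i<k}E\{\epsilon_{ik}(s)\epsilon_{ik}(t)^T\}$ is positive semidefinite. Like $V_n/r^2$, the function $V_n'/r^2$ is bounded and equicontinuous. Pass to a subsequence along which both converge. The conditional law of $\sum_ig_i\hat\epsilon_i/r$ then converges in probability to that of the sum of two independent centred Gaussian processes, one of which has the limit law of $\Delta/r$. In particular $\hat q_\alpha=O_p(r)$.

Let $q$ be the $1-\alpha$ quantile of the limit law of $\max_j\sup_t|\Delta_j|/r$. By Anderson's inequality, $\hat q_\alpha/r\ge q-o_p(1)$. The supremum norm of a nonzero continuous centred Gaussian process has no atoms, so the coverage claim follows. $\Box$

\medskip\noindent
{\it A sufficient condition for (d).} Suppose that the nonzero eigenvalues of $\Sigma$ are of the same order. Suppose also that $\mbox{var}(x|G,L)$ and $E(w^2\lambda^1\lambda^2/\lambda^+|G,L)$ are bounded away from zero. We show that $V_{n,jj}(t,t)\gtrsim tr^2$ for both $j$ and all $t$.

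Condition on all data except the causes of the observed failures. The causes are then independent, with probabilities $\lambda^j/\lambda^+$ at the failure times, and neither $S_+$ nor $\tilde x$ depends on them. The variance of $(\cL S)_j(t)$ is at least its expected conditional variance, which is
$$
\sum_k\int_0^tQ^{-2}E\Big\{(\Omega\tilde x)_k^2w_k^2\frac{\lambda_k^1\lambda_k^2}{\lambda_k^+}\Big\}ds
\gtrsim\int_0^t\Big\{\frac{a^T\Sigma a}{n}+\frac{E(Z^T\Sigma Z\tilde x^2)}{n^2}\Big\}ds\gtrsim tr^2 .
$$
Here we used that $(\Omega\tilde x)_k$ depends on subject $k$ only through $Z_k$, and that $a$ lies in the range of $\Sigma$.

\head{The lower bound}
We return to the original scale of $G$. The proof compares two mixtures with independent signs on cells, a method used for other functionals by Robins et al.\ (2009). All constants depend only on $\tau$.

\medskip\noindent
{\it A submodel.} Let $EG=0$, and let $Y\in\{-1,1\}$ be a function of $G$ with mean zero. Take $C=\tau$, $0<\varepsilon\le1/4$ and $0\le\beta\le\min\{1/2,(\log2)/\tau\}$. Given $G$, let $(X,\tilde T,\delta)$ have sub-density at $t\le\tau$, $\delta=j$ equal to
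\begin{align*}
&\tfrac12e^{-2t}(1+\varepsilon Y)&&\mbox{for }X=1,\\
&\tfrac12e^{-2t}[1-\varepsilon Ye^{\beta t}\{1-\beta I(j=1)\}]&&\mbox{for }X=0,
\end{align*}
with $P(X=1|G)=(1+\varepsilon Y)/2$. After $\tau$ let all hazards be one. Integration gives $P(X=0,\tilde T>t|G)=\tfrac12e^{-2t}(1-\varepsilon Ye^{\beta t})$ for $t\le\tau$. The hazards equal one for the exposed and lie in $[1/3,3]$ for the unexposed.

For the unexposed put $(\tilde T^0,\delta^0)=(\tilde T,\delta)$. For the exposed let the counterfactual hazards be $1-\beta$ and $1$ up to $\tau$, and one thereafter. Then \eqref{model} holds on $[0,\tau]$ with $B(t)=(\beta t,0)^T$. The sub-density of $(\tilde T^0,\delta^0)$ given $G$ is, for $t\le\tau$,
$$
\tfrac12e^{-2t}+\tfrac12e^{-(2-\beta)t}\{1-\beta I(j=1)\}.
$$
It is free of $G$, so the IV assumption holds.

Let $P_0$ be the law of $\{X,T,N^1(\tau),N^2(\tau)\}$ when $\varepsilon=0$. Given $G$, these data have density $1+\varepsilon Yu_\beta$ with respect to $P_0$, where
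$$
u_\beta=X-(1-X)e^{\beta T}\{1-\beta N^1(\tau)\}.
$$
We have $E_0u_\beta=0$, $|u_\beta|\le2$, $|u_0|=1$ and $|u_\beta-u_0|\lesssim\beta$. For $f\in\mathcal F$, the function $E(Gf_t)$ is $\varepsilon E(GY)$ times a scalar function of bounded size. In particular $a(t)=\tfrac12\varepsilon e^{-(2-\beta)t}E(GY)$. The distribution therefore belongs to $\mathcal P(\Sigma,\rho)$ if $\mbox{var}(G)=\Sigma$ and
\begin{equation}\label{eps}
\varepsilon=2e^{2\tau}\rho/|E(GY)|\le1/4 .
\end{equation}

Let $\mathcal H^2$ denote the squared $L^2$ distance between root densities under effects $\beta$ and $0$. It is jointly convex in the densities and subadditive over independent factors. Since $1+\varepsilon Yu_\beta\ge1/2$, one subject contributes $\mathcal H^2\lesssim\varepsilon^2\beta^2$. Let $\sigma_1\ge\cdots\ge\sigma_p$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $v_l$.

\medskip\noindent
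{\it The first term of \eqref{rate}.} Take $G=\sum_l\sigma_l^{1/2}s_lv_l$ with independent random signs $s_l$, and $Y=s_1$. Then $|E(GY)|^2=\|\Sigma\|\ge\tr(\Sigma^2)/\tr(\Sigma)$, so \eqref{eps} holds for small $c$. For the whole sample,
\begin{equation}\label{h1}
\mathcal H^2\lesssim n\varepsilon^2\beta^2\lesssim\beta^2n\rho^2/\|\Sigma\| .
\end{equation}

\medskip\noindent
{\it The second term.} Assign each subject to cell $l$ with probability $\sigma_l/\tr(\Sigma)$, and give it an independent random sign $s$. In cell $l$ put $G=s(\tr\Sigma)^{1/2}v_l$ and $Y=s\omega_l$, where $\omega\in\{-1,1\}^p$ is a parameter. For every $\omega$, $\mbox{var}(G)=\Sigma$ and $|E(GY)|^2=\tr(\Sigma^2)/\tr(\Sigma)$, so \eqref{eps} again holds.

Mix uniformly over $\omega$, and condition on $G_1,\ldots,G_n$, whose law is free of $\beta$ and $\omega$. The cells are then independent. A cell with $m$ subjects has density
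$$
p_\beta=\tfrac12\prod_{i=1}^m(1+\varepsilon s_iu_{\beta i})+\tfrac12\prod_{i=1}^m(1-\varepsilon s_iu_{\beta i})
$$
with respect to $P_0^m$. We claim that it contributes $\mathcal H^2\lesssim m(m-1)\varepsilon^4\beta^2$.

If $m\varepsilon^2\ge1$, the claim follows from $\mathcal H^2\lesssim m\varepsilon^2\beta^2$. If $m\varepsilon^2<1$, the arithmetic--geometric mean inequality gives $p_0\ge(1-\varepsilon^2)^{m/2}\ge e^{-1}$. Expand the products in $p_\beta-p_0$. Only nonempty subsets of even cardinality remain, and terms from different subsets are orthogonal under $P_0^m$. A product of $k$ factors $u_{\beta i}$ differs from its value at $\beta=0$ by $\lesssim k2^k\beta$. Therefore
$$
\mathcal H^2\le eE_0(p_\beta-p_0)^2\lesssim\beta^2\sum_{k\ge2}\binom mk\varepsilon^{2k}k^24^k
\le\beta^2m(m-1)\varepsilon^4\sum_{k\ge2}\frac{k^24^k}{k!},
$$
which proves the claim. The cell counts satisfy $E\sum_lm_l(m_l-1)=n(n-1)\tr(\Sigma^2)/(\tr\Sigma)^2$. For the two mixtures we thus obtain
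\begin{equation}\label{h2}
\mathcal H^2\lesssim\beta^2n^2\rho^4/\tr(\Sigma^2).
\end{equation}

\medskip\noindent
{\it Conclusion.} Use the design that corresponds to the larger term of \eqref{rate}. By \eqref{h1} or \eqref{h2}, $\mathcal H^2\lesssim\beta^2/r_n^2$. Take $\beta=2c\min(1,r_n)$, with $c$ so small that $\beta$ is in the permitted range and $\mathcal H\le1/2$. The total variation distance is then at most $1/2$, so the two error probabilities of any test sum to at least $1/2$. The values of $B_1(t)$ under the two hypotheses differ by $\beta t$. Applying this to the test that selects the value nearer to $\tilde B$ proves Proposition \ref{p3}. $\Box$

\section*{References}
{\setlength{\parindent}{0pt}\setlength{\parskip}{5pt}

Andersen, P. K., Borgan, \O., Gill, R. D. and Keiding, N. (1993). {\it Statistical Models Based on Counting Processes}. Springer, New York.

Angrist, J. D., Imbens, G. W. and Krueger, A. B. (1999). Jackknife instrumental variables estimation. {\it Journal of Applied Econometrics} {\bf 14}, 57--67.

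Bu, Q., Su, W., Zhao, X. and Liu, Z. (2025). Semiparametric causal inference for right-censored outcomes with many weak invalid instruments. arXiv:2509.13176.

Bu, Q., Su, W., Zhang, X., Zhao, X. and Liu, Z. (2026). Identification and inference for structural accelerated failure time models via instrument interactions. arXiv:2605.28341.

Chao, J. C., Swanson, N. R., Hausman, J. A., Newey, W. K. and Woutersen, T. (2012). Asymptotic distribution of JIVE in a heteroskedastic IV regression with many instruments. {\it Econometric Theory} {\bf 28}, 42--86.

Chao, J. C., Swanson, N. R. and Woutersen, T. (2023). Jackknife estimation of a cluster-sample IV regression model with many weak instruments. {\it Journal of Econometrics} {\bf 235}, 1747--1769.

de la Pe\~na, V. H. and Gin\'e, E. (1999). {\it Decoupling: From Dependence to Independence}. Springer, New York.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. {\it Annals of Statistics} {\bf 9}, 586--596.

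Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. {\it Journal of Multivariate Analysis} {\bf 14}, 1--16.

Hall, P. and Heyde, C. C. (1980). {\it Martingale Limit Theory and Its Application}. Academic Press, New York.

Hansen, C. and Kozbur, D. (2014). Instrumental variables estimation with many weak instruments using regularized JIVE. {\it Journal of Econometrics} {\bf 182}, 290--308.

Li, Y., Deng, Y. and Zhang, B. (2026). Cause-specific structural nested cumulative survival time models for competing risks, with application to the Antibody Mediated Prevention trials. arXiv:2611.11008.

Lin, D. Y., Wei, L. J. and Ying, Z. (1993). Checking the Cox model with cumulative sums of martingale-based residuals. {\it Biometrika} {\bf 80}, 557--572.

Marinelli, C. and R\"ockner, M. (2016). On the maximal inequalities of Burkholder, Davis and Gundy. {\it Expositiones Mathematicae} {\bf 34}, 1--26.

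Martinussen, T. and Vansteelandt, S. (2018). Instrumental variables estimation with competing risk data. arXiv:1801.01013.

Martinussen, T., Vansteelandt, S., Tchetgen Tchetgen, E. J. and Zucker, D. M. (2017). Instrumental variables estimation of exposure effects on a time-to-event endpoint using structural cumulative survival models. {\it Biometrics} {\bf 73}, 1140--1149.

Mikusheva, A. and Sun, L. (2022). Inference with many weak instruments. {\it Review of Economic Studies} {\bf 89}, 2663--2686.

Newey, W. K. and Windmeijer, F. (2009). Generalized method of moments with many weak moment conditions. {\it Econometrica} {\bf 77}, 687--719.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. {\it Electronic Journal of Statistics} {\bf 3}, 1305--1321.

van der Laan, L., Kallus, N. and Bibaut, A. (2025). Nonparametric instrumental variable inference with many weak instruments. arXiv:2505.07729.

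Ying, A. and Tchetgen Tchetgen, E. J. (2023). Structural cumulative survival models for estimation of treatment effects accounting for treatment switching in randomized experiments. {\it Biometrics} {\bf 79}, 1597--1609.

}

\end{document}
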